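# When Are Optimism and Thompson Sampling Instance-Optimal? Two-Point Reduction and Curvature Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimism and Thompson sampling have near-optimal worst-case regret in linear bandits. Examples with finitely many actions show, however, that both can waste what the learner knows about the unknown parameter. This paper determines the action sets on which that can happen. The action set is the unit ball of an arbitrary norm on $\mathbb R^d$, the noise is Gaussian, and the horizon is $T$. Optimism is given an arbitrary compact set containing the parameter, and is compared with the local minimax regret. Thompson sampling is given an arbitrary prior under which the optimal reward is known up to a constant factor, and is compared with the Bayes-optimal policy.

For each algorithm and every action set, we determine the worst-case competitive ratio up to a factor $O(d^2\log^3T)$ by showing that problems with two candidate parameters are the hardest. This gives necessary and sufficient geometric conditions for a polylogarithmic ratio. On ellipsoids, and on all smooth bodies of positive curvature, both ratios are $O(d^2\log^2T)$. On polytopes both are $\widetilde\Theta(\sqrt T)$. On $\ell_p$ balls, optimism is instance-optimal exactly when $2\le p<\infty$, and Thompson sampling exactly when $p=2$. We find the exponent of each ratio for every $p$.

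**Key words:** linear bandits, optimism, Thompson sampling, instance optimality, competitive ratio, curvature

## 1. Introduction

Most algorithms for linear bandits follow one of two principles. *Optimism* plays the best action for the most favorable parameter that fits the data. *Thompson sampling* plays the best action for a parameter drawn from the posterior. Both have regret $\widetilde O(d\sqrt T)$, which cannot be improved in the worst case (Rusmevichientong and Tsitsiklis 2010, Abbasi-Yadkori et al. 2011, Russo and Van Roy 2014).

A learner often knows more than the worst case assumes, and the attainable regret may then be far below $\sqrt T$. Neither principle is designed to find such gains, because neither plays an action solely for its information. Lattimore and Szepesvári (2017) and Russo and Van Roy (2018) turned this observation into examples where both algorithms are far from optimal.

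Those examples have finitely many actions. They leave open whether the defect is always present, or whether some action sets protect the algorithms against every form of prior knowledge. We settle this question for centrally symmetric convex action sets.

### 1.1 The Model: Linear Bandits with Prior Knowledge

Let $\mathcal X$ be the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, with dual norm $\|\cdot\|_*$. In each round $t=1,\dots,T$, where $T\ge3$, the learner chooses $x_t\in\mathcal X$ and observes
$$y_t=\langle\theta^*,x_t\rangle+\varepsilon_t .$$
The $\varepsilon_t$ are independent standard Gaussians. All parameters satisfy $\|\theta\|_*\le1$. The *gap* of an action and the *regret* of a policy $\pi$ are
$$g_\theta(x)=\|\theta\|_*-\langle\theta,x\rangle\in[0,2],\qquad R^\pi(\theta)=\mathbb E^\pi_\theta\sum_{t=1}^Tg_\theta(x_t).$$

**Knowledge given as a set.** The learner knows a compact set $\mathcal S$ that contains $\theta^*$. The benchmark is the local minimax regret
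$$R^*(\theta,\mathcal S)=\sup_{\theta'\in\mathcal S}\ \inf_\pi\ \max\{R^\pi(\theta),R^\pi(\theta')\}.$$
This is the regret of a learner who is told that the truth is either $\theta$ or its hardest alternative. It never exceeds the minimax regret over $\mathcal S$.

**Knowledge given as a prior.** The parameter is drawn from a known prior $\mu$. We write $BR^\pi(\mu)=\int R^\pi\,d\mu$, and the benchmark is $BR^*(\mu)=\inf_\pi BR^\pi(\mu)$.

Fix $\rho\in(0,1/2]$. A *shell* is a set $\{\theta:\rho s\le\|\theta\|_*\le s\}$ with $s\in(0,1]$. A prior, or a pair of parameters, is *balanced* if it lies in one shell. Remark 1 shows that some restriction of this kind is necessary.

**Performance metrics.** Let OFU denote the optimistic algorithm and TS denote Thompson sampling. Their competitive ratios are
$$\mathrm{CR}^{\rm O}_T=\sup_{\mathcal S,\ \theta\in\mathcal S}\frac{R^{\rm OFU}(\theta)}{1+R^*(\theta,\mathcal S)},\qquad \mathrm{CR}^{\rm TS}_T=\sup_{\mu\text{ balanced}}\frac{BR^{\rm TS}(\mu)}{1+BR^*(\mu)}.$$
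Both suprema also range over tie-breaking rules. An algorithm is *instance-optimal on* $\mathcal X$ if its ratio is at most $C\log^CT$ for some $C$ independent of $T$.

### 1.2 Research Question and Challenges

We ask how these ratios grow with $T$ on a given action set. The worst-case regret bounds imply only that they are $\widetilde O(d\sqrt T)$.

There are two obstacles to doing better. First, the usual instance-dependent theory needs a positive gap between the best action and its competitors, and a curved action set has none. Second, the Bayes-optimal policy for an arbitrary prior has no usable description. Its regret must be bounded from below, and matched with that of Thompson sampling, without computing either quantity.

### 1.3 Main Results and Technical Ideas

**Two-point reduction.** Put $\tau=1/T$. For parameters $\theta,\theta'$ with optimal actions $z,z'$, and weights $b,b'\ge0$, define
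$$J(x)=\langle\theta'-\theta,x\rangle^2+\tau,\qquad W(b,b')=\min_{x\in\mathcal X}\frac{b\,g_\theta(x)+b'g_{\theta'}(x)}{J(x)}.$$
Thus $W$ is the least weighted regret per unit of information about the pair. With $\alpha=J(z')$ and $\alpha'=J(z)$, define the *indices*
$$\Lambda^{\rm O}_T=\sup_{\|\theta\|_*\le\|\theta'\|_*}\frac{g_\theta(z')}{\alpha+W(\alpha,\alpha)},\qquad \Lambda^{\rm TS}_T=\sup_{(\theta,\theta')\text{ balanced}}\frac{g_\theta(z')+g_{\theta'}(z)}{\alpha+\alpha'+W(\alpha,\alpha')}.\tag{1}$$
The suprema include all choices of $z,z'$. Theorems 1, 2, 4 and 5 show that, for either algorithm and every action set,
$$\frac{c\,\Lambda_T}{\log T}\le\mathrm{CR}_T\le C\,d^2\log^2T\cdot\Lambda_T+2,$$
with absolute constants $c,C>0$.

**Geometric characterizations.** Optimism is instance-optimal if and only if the square roots of the gaps satisfy a triangle inequality up to logarithmic factors (Theorem 3). Thompson sampling is instance-optimal if and only if the map from a boundary point to its normal is bi-Lipschitz up to logarithmic factors (Theorem 6).

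**Method.** In each round, the algorithm acts on a surrogate parameter. We charge the regret of that round to the two-point problem formed by the surrogate and the truth. For Thompson sampling, the unequal weights in (1) let exchangeability move the whole charge onto the true parameter. This gives a direct comparison with any competing policy.

### 1.4 Key Insights: Curvature Thresholds

Table 1 lists the resulting ratios. Its constants may depend on the action set and on $\rho$.

**Table 1. Competitive ratios**

| Action set | Optimism | Thompson sampling |
|---|---|---|
| Polytope, including $\ell_1$ and $\ell_\infty$ balls | $\widetilde\Theta(T^{1/2})$ | $\widetilde\Theta(T^{1/2})$ |
| $\ell_p$ ball, $1<p<2$ | $\widetilde\Theta(T^{1/p-1/2})$ | $\widetilde\Theta(T^{1/p-1/2})$ |
| $C^2$ boundary of positive curvature | $\widetilde O(1)$ | $\widetilde O(1)$ |
| $\ell_p$ ball, $2<p<\infty$ | $\widetilde O(1)$ | $\widetilde\Theta(T^{(p-2)/(3p-4)})$ |

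For intuition, suppose that moving a distance $s$ along the boundary from the optimal action costs $s^p$. The information gained about a small tilt of the parameter is proportional to $s^2$, so a unit of information costs about $s^{p-2}$. Both algorithms take $s$ to be the distance to the tilted parameter's optimal action.

- If $p<2$, longer steps are cheaper, and both algorithms lose.
- If $p=2$, all step lengths cost the same, so their choice is harmless.
- If $p>2$, shorter steps are cheaper but slower. Delay is affordable when the tilt is unlikely, so the Bayesian benchmark can use such steps and the minimax benchmark cannot.

Because the benchmarks differ, the last row of the table does not say that optimism has smaller regret than Thompson sampling.

### 1.5 Structure and Notation

Section 2 reviews related work. Sections 3 and 4 treat optimism and Thompson sampling, Section 5 gives two consequences, and Section 6 concludes. The proofs are in the appendices.

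A *contact pair* $(u,z)$ satisfies $\|u\|_*=\|z\|=\langle u,z\rangle=1$. For two contact pairs $(u,z)$ and $(u',z')$ we write
$$g=g_u,\qquad g'=g_{u'},\qquad \delta=\|u-u'\|_*,\qquad D=g(z')+g'(z)=\langle u'-u,z'-z\rangle\le4.$$
For two parameters we write $\Delta=\theta'-\theta$ and $S=g_\theta(z')+g_{\theta'}(z)=\langle\Delta,z'-z\rangle$.

For bounded nonnegative functions $X,Y$, the notation $X\preceq Y$ means that $X\le CY\log^C(e+1/Y)$ everywhere for some constant $C$. The right side is read as $0$ when $Y=0$.

An equivalent requirement is that $X\le CY\log^C(e+1/X)$ whenever $X>0$, for some other $C$. Indeed, the first form gives $X=O(\sqrt Y)$ and hence the second. For the converse, consider $X\le Y$ and $X>Y$ separately. The second form yields two rules:

- **(L1)** If $X\preceq Y$, then $X\le\kappa Y+\tau$ with $\kappa\ge1$ polylogarithmic in $T$.
- **(L2)** If $X^2\preceq Y$ and $Y\le XZ$, then $X\preceq Z$.

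## 2. Related Literature

### 2.1 Instance Optimality in Structured Bandits

Graves and Lai (1997) identified the asymptotically optimal regret of structured problems. Algorithms designed to attain it include those of Lattimore and Szepesvári (2017), Combes et al. (2017) and Kirschner et al. (2021). Wagenmaker and Foster (2023) give a non-asymptotic theory. These results concern logarithmic regret under a positive gap, and the algorithms explicitly seek informative actions. Lattimore and Munos (2014) analyze optimism over a known parameter set with finitely many arms. Our hardest-alternative benchmark follows Cai and Low (2015) and Chatterjee et al. (2016).

On the Bayesian side, Guha and Munagala (2014) compare Thompson sampling with the optimal policy in terms of the number of suboptimal plays, mainly for two arms. Liu and Li (2016) study its sensitivity to the prior when there are two models. We use the observation of Russo and Van Roy (2014) that confidence sets can serve in the analysis of posterior sampling. Our $W$ is a two-point relative of the information ratio of Russo and Van Roy (2016). We know of no earlier polylogarithmic competitive ratio for linear bandits that allows arbitrary correlations and support within a shell.

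### 2.2 Curved Action Sets

Rusmevichientong and Tsitsiklis (2010) use strong convexity of the action set to obtain $\sqrt T$ regret with forced exploration. Abeille et al. (2025) prove frequentist $\widetilde O(d\sqrt T)$ regret for randomized exploration on smooth, strongly convex sets. Banerjee et al. (2023) and Güçlü et al. (2026) also study exploration on curved or spherical sets. The regret guarantees in this line are of order $\sqrt T$.

The closest positive results for optimism come from pricing. Bu, Simchi-Levi and Xu (2022) prove that it has the optimal instance-dependent regret for two-parameter linear demand with offline data. Zhang et al. (2025) treat a contextual extension. In the proof of their Lemma 1, Bu et al. use the symmetry of quadratic revenue gaps to show that the optimistic parameter's error at the played price dominates its error at the optimal price. Inequality (5) below is a version of that comparison for general norms.

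## 3. Optimism

### 3.1 The Algorithm and the Upper Bound

By John's theorem there are coordinates in which $\mathcal X$ lies in the Euclidean unit ball and $\|\theta\|_2\le\sqrt d\,\|\theta\|_*$. In these coordinates, let
$$V_t=I+\sum_{s\le t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}y_sx_s,\qquad \mathcal C_t=\{\theta:\|\theta-\hat\theta_{t-1}\|_{V_{t-1}}^2\le9d\log T\}.$$

**Algorithm 1 (OFU).** In round $t$, choose $(\tilde\theta_t,x_t)$ to maximize $\langle\theta,x\rangle$ over $(\mathcal S\cap\mathcal C_t)\times\mathcal X$, and play $x_t$. If the intersection is empty, use $\mathcal S$ in its place.

Throughout the paper, $L=73d^2\log^2T$.

**Theorem 1.** *For every action set, $\mathrm{CR}^{\rm O}_T\le8L\Lambda^{\rm O}_T+1$.*

The proof rests on two lemmas. The first identifies $W$ as the value of a weighted two-point problem.

**Lemma 1.** *For all $\theta,\theta'$ and $b,b'\ge0$,*
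$$\tfrac14W(b,b')\le\inf_\pi\{bR^\pi(\theta)+b'R^\pi(\theta')\}\le24\log T\cdot W(b,b')+2(b+b').$$

The second is the standard bound on the total width of the confidence sets.

**Lemma 2.** *Under any policy and any $\theta^*$, with probability at least $1-T^{-2}$ we have $\theta^*\in\mathcal C_t$ for all $t\le T$. Moreover, there are random variables $w_t\ge0$ with $\sum_{t\le T}w_t\le L$ on every sample path, such that $\langle\theta'-\theta,x_t\rangle^2+\tau\le w_t$ for all $\theta,\theta'\in\mathcal C_t$.*

By (1) and Lemma 1, round $t$ costs at most a constant times $\Lambda_T^{\rm O}w_t(1+R^*)$. Lemma 2 sums these costs.

### 3.2 Lower Bound on the Competitive Ratio

**Theorem 2.** *For every action set, $\mathrm{CR}^{\rm O}_T\ge\Lambda^{\rm O}_T/(72\log T)$. The bound already holds when $\mathcal S$ is restricted to two-point sets.*

The proof uses only that all the confidence sets contain the truth simultaneously with probability at least $8/9$. Sharper confidence sets therefore cannot avoid the loss. Also, on a two-point set the benchmark is the ordinary minimax regret. Theorems 1 and 2 thus also determine when optimism is minimax optimal for every $\mathcal S$.

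### 3.3 Characterization and Curvature Threshold

**Theorem 3.** *Optimism is instance-optimal on $\mathcal X$ if and only if, over all contact pairs $(u,z)$ and $(u',z')$,*
$$H:=\max_{x\in\mathcal X}\Big(\sqrt{g(x)}-\sqrt{g'(x)}\Big)^2\ \preceq\ g(z').\tag{2}$$

The right side of (2) is the value of the maximand at $x=z'$. The condition therefore says that no action separates the two root gaps much better than the action optimism plays. On the Euclidean sphere $\sqrt{2g(x)}=\|x-z\|_2$, so the inequality there is the triangle inequality.

All our upper bounds for curved sets come from the next lemma. Let $\gamma(p)=1/p-1/2$ for $p\le2$, and $\gamma(p)=(p-2)/(3p-4)$ for $2\le p<\infty$.

**Lemma 3.** *Let $\kappa\ge1$ and $p\in(1,\infty]$. Suppose that all contact pairs and all $x\in\mathcal X$ satisfy*
$$D\le\kappa\big(g(x)+g'(x)+\tau\big),\tag{G1}$$
$$\langle u'-u,x-z\rangle^2\le\kappa\big(Dg(x)+D^{2-2/p}g(x)^{2/p}+\tau\big),\tag{G2}$$
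*where the middle term is $D^2$ if $p=\infty$. Then, for an absolute constant $C$,*
$$\Lambda^{\rm O}_T\le C\kappa^C\,T^{\max\{1/p-1/2,\,0\}},\qquad\text{and for }p<\infty,\qquad \Lambda^{\rm TS}_T\le C(\kappa/\rho)^C\,T^{\gamma(p)}.$$
*Separately, if $g'(z)\le\kappa(g(z')+\tau)$ for all contact pairs, then (G1) holds with $4\kappa$ in place of $\kappa$.*

**Corollary 1.** *(a) If $\mathcal X$ is an $\ell_p$ ball with $2\le p<\infty$, then $\mathrm{CR}^{\rm O}_T\le C_p\,d^2\log^2T$.*

*(b) If the norm is real-analytic away from the origin, then $\mathrm{CR}^{\rm O}_T=O(\log^2T)$.*

*(c) The ratio is $\widetilde\Theta(T^{1/p-1/2})$ on $\ell_p$ balls with $1<p<2$, and $\widetilde\Theta(\sqrt T)$ on polytopes.*

Part (b) allows the curvature to vanish at some boundary points.

## 4. Thompson Sampling

### 4.1 The Algorithm and the Upper Bound

Fix a Borel map that assigns an optimal action $z(\theta)$ to each $\theta$.

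**Algorithm 2 (TS).** In round $t$, draw $\tilde\theta_t$ from the posterior of $\theta^*$ and play $x_t=z(\tilde\theta_t)$.

**Theorem 4.** *For every action set and every balanced prior,*
$$BR^{\rm TS}(\mu)\le L\Lambda_T^{\rm TS}\big(1+4BR^*(\mu)\big)+2.$$

Fix any competing policy. Lemma 1 bounds the two gaps between $\theta^*$ and $\tilde\theta_t$ by the competitor's regrets at those two parameters, with weights $\alpha$ and $\alpha'$. Swapping the parameters swaps the weights, so both terms have the same expectation. Only $\alpha$, the information at the action actually played, then has to be summed over time. This matters because a posterior sample need not be optimistic, and $\alpha'$ can be much larger than $\alpha$.

### 4.2 Lower Bound on the Competitive Ratio

**Theorem 5.** *For every action set, $\mathrm{CR}^{\rm TS}_T\ge\Lambda^{\rm TS}_T/(20000\log T)$. The bound already holds for two-point priors.*

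**Remark 1.** The proof applies to any pair, balanced or not. For a unit vector $u$, take $\theta=-\tau u$ and $\theta'=\sqrt\tau\,u$. Then $S\ge2\sqrt\tau$, $\alpha=\alpha'\le5\tau$, and $W(\alpha,\alpha')\le g_\theta(z')=2\tau$. If all priors were allowed, the ratio would therefore be $\widetilde\Omega(\sqrt T)$ on every action set.

### 4.3 Characterization and Curvature Threshold

**Theorem 6.** *Thompson sampling is instance-optimal on $\mathcal X$ if and only if, over all contact pairs,*
$$\|u-u'\|_*\preceq\|z-z'\|\qquad\text{and}\qquad\|z-z'\|\preceq\|u-u'\|_*.\tag{3}$$
*In that case optimism is also instance-optimal. If the two distances are always within a factor $\kappa$ of each other, both ratios are at most $C(\kappa/\rho)^Cd^2\log^2T$ for an absolute constant $C$.*

Every ellipsoid has $\kappa=1$. A $C^2$ boundary of positive curvature has finite $\kappa$, because its normal map is a diffeomorphism of compact manifolds.

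**Corollary 2.** *The ratio $\mathrm{CR}^{\rm TS}_T$ is $\widetilde\Theta(T^{\gamma(p)})$ on $\ell_p$ balls with $1<p<\infty$ and $p\ne2$. It is $\widetilde\Theta(\sqrt T)$ on polytopes.*

## 5. Further Discussion: Explicit Rates and Frequentist Guarantees

On the Euclidean ball, the benchmark that optimism attains has a closed form.

**Proposition 1.** *Let $\mathcal X$ be the Euclidean ball. Write $\theta=au$ and $\theta'=a'u'$ with $a,a'\ge0$ and unit vectors $u,u'$. Put $s=\min\{a,a'\}$ and*
$$\omega=\sup_{\theta'\in\mathcal S}\frac{s\delta^2}{(a'-a)^2+s^2\delta^4+1/T}.$$
*Then $\omega/144\le R^*(\theta,\mathcal S)\le48\,\omega\log T+4$.*

For example, let $1\le k\le2$ and $\mathcal S=\{\frac12(1+\phi^k)(\cos\phi,\sin\phi):0\le\phi\le1\}$. At the parameter with $\phi=0$,
$$\omega\asymp\sup_{0\le\phi\le1}\frac{\phi^2}{\phi^{2k}+\tau}\asymp T^{1-1/k}.$$
Every exponent in $[0,1/2]$ thus occurs, and Algorithm 1 matches each one without tuning.

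The Bayesian guarantee also has a frequentist consequence. A suitable random prior lets Thompson sampling match any policy at all parameters of a shell at once.

**Proposition 2.** *For every shell and every policy $\pi$, there is a finite mixture $\bar\pi$ of Thompson sampling policies such that, for all $\theta$ in the shell,*
$$R^{\bar\pi}(\theta)\le(2\,\mathrm{CR}_T^{\rm TS}+3)\big(1+R^\pi(\theta)\big).$$

## 6. Conclusion

We have characterized the norm balls on which optimism and Thompson sampling make full use of prior knowledge, up to logarithmic factors in the horizon. On every other norm ball, the indices in (1) measure the loss. The failure known from finite examples occurs on every polytope considered here, and disappears when the curvature is bounded above and below.

Three questions remain. Our bounds determine the dependence on $T$ up to logarithms, but not the correct power of $d$. Our comparison with other policies uses Gaussian noise, and other noise laws may give a competitor more information. Finally, we have not treated asymmetric or time-varying action sets.

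## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abeille M, Janz D, Pike-Burke C (2025) When and why randomised exploration works (in linear bandits). *ALT*.

Banerjee D, Ghosh A, Chowdhury SR, Gopalan A (2023) Exploration in linear bandits with rich action sets and its implications for inference. *AISTATS*.

Bruna J, Nagel A, Wainger S (1988) Convex hypersurfaces and Fourier transforms. *Annals of Mathematics* 127.

Bu J, Simchi-Levi D, Xu Y (2022) Online pricing with offline data: Phase transition and inverse square law. *Management Science* 68. arXiv:1910.08693.

Cai TT, Low MG (2015) A framework for estimation of convex functions. *Statistica Sinica* 25.

Chatterjee S, Duchi J, Lafferty J, Zhu Y (2016) Local minimax complexity of stochastic convex optimization. *NeurIPS*.

Combes R, Magureanu S, Proutière A (2017) Minimal exploration in structured stochastic bandits. *NeurIPS*.

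Forzani L, Maldonado D (2004) Properties of the solutions to the Monge–Ampère equation. *Nonlinear Analysis* 57.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35.

Güçlü A, Bose S, Birge JR (2026) A unified optimism-agnostic framework for linear bandits over spherical action sets. arXiv:2609.32149.

Guha S, Munagala K (2014) Stochastic regret minimization via Thompson sampling. *COLT*.

Kirschner J, Lattimore T, Vernade C, Szepesvári C (2021) Asymptotically optimal information-directed sampling. *COLT*.

Lattimore T, Munos R (2014) Bounded regret for finite-armed structured bandits. *NeurIPS*.

Lattimore T, Szepesvári C (2017) The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Liu CY, Li L (2016) On the prior sensitivity of Thompson sampling. *ALT*.

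Rusmevichientong P, Tsitsiklis JN (2010) Linearly parameterized bandits. *Mathematics of Operations Research* 35.

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39.

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *JMLR* 17.

Russo D, Van Roy B (2018) Learning to optimize via information-directed sampling. *Operations Research* 66.

Wagenmaker A, Foster DJ (2023) Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*.

Zhang Y, Zhu R, Xie Q (2025) Contextual online pricing with (biased) offline data. arXiv:2507.02762.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

**Step 1: lower bound.** Fix a policy and write $W=W(b,b')$. Let $\sigma$ be the first $t$ with $\sum_{s\le t}J(x_s)\ge1$. Since $J\ge1/T$, we have $\sigma\le T$.

Call $(x_1,y_1,\dots,x_{\sigma-1},y_{\sigma-1},x_\sigma)$ the *stopped record*. Whether $t<\sigma$ is determined before $y_t$ is observed. By the chain rule, the KL divergence between the laws of this record under $\theta$ and $\theta'$ is
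$$\tfrac12\,\mathbb E_\theta\sum_{t<\sigma}\langle\Delta,x_t\rangle^2\le\tfrac12.$$
Pinsker's inequality then gives
$$|\mathbb P_\theta(A)-\mathbb P_{\theta'}(A)|\le\tfrac12\quad\text{for every event }A\text{ of the stopped record.}\tag{4}$$

Let $U=b\sum_{t\le\sigma}g_\theta(x_t)$ and $U'=b'\sum_{t\le\sigma}g_{\theta'}(x_t)$. By the definition of $W$, every path has $U+U'\ge W\sum_{t\le\sigma}J(x_t)\ge W$. Applying (4) to $A=\{U\ge W/2\}$,
$$bR^\pi(\theta)+b'R^\pi(\theta')\ge\frac W2\big(\mathbb P_\theta(A)+\mathbb P_{\theta'}(A^c)\big)\ge\frac W4.$$

**Step 2: upper bound.** Let $x$ attain $W$, and put $I=\langle\Delta,x\rangle^2\le4$. Play $x$ for $n=\min\{T,\lceil8\log T/I\rceil\}$ rounds, with $n=T$ if $I=0$. Then commit to an optimal action for the parameter whose mean at $x$ is closer to the sample mean.

If $n<T$, the error probability is at most $e^{-nI/8}\le1/T$. The commitment phase therefore costs at most $2$ under either parameter. Finally,
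$$n\le12\log T\cdot\min\{1/\tau,1/I\}\le\frac{24\log T}{J(x)},$$
which gives the stated bound. ∎

### A.2 Proofs of Lemma 2 and Theorem 1

Theorem 2 of Abbasi-Yadkori et al. (2011), with unit regularization and unit noise, states that with probability at least $1-\epsilon$, for all $t$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sqrt{\log\det V_t+2\log(1/\epsilon)}+\|\theta^*\|_2.$$
For $t\le T$ we have $\log\det V_t\le d\log(1+T/d)\le d\log T$. With $\epsilon=T^{-2}$, the right side is at most $\sqrt{(d+4)\log T}+\sqrt d\le3\sqrt{d\log T}$. This proves the coverage claim.

Their Lemma 11 gives $\sum_{t\le T}\|x_t\|^2_{V_{t-1}^{-1}}\le2\log\det V_T\le2d\log T$. By Cauchy–Schwarz, the choice
$$w_t=36\,d\log T\,\|x_t\|^2_{V_{t-1}^{-1}}+\tau$$
has the required properties. This proves Lemma 2.

For Theorem 1, suppose that $\theta^*\in\mathcal C_t$ for all $t$. Then $\|\tilde\theta_t\|_*\ge\|\theta^*\|_*$, and $x_t$ is optimal for $\tilde\theta_t$. For the pair $(\theta^*,\tilde\theta_t)$, Lemma 2 gives $\alpha\le w_t$ and Lemma 1 gives $W(1,1)\le8R^*(\theta^*,\mathcal S)$. Since $W(\alpha,\alpha)=\alpha W(1,1)$, definition (1) yields
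$$g_{\theta^*}(x_t)\le\Lambda_T^{\rm O}\,w_t\big(1+8R^*(\theta^*,\mathcal S)\big).$$
Sum over $t$. The failure event adds at most $2T\cdot T^{-2}\le1$. ∎

### A.3 Proof of Theorem 2

Take a pair with $\|\theta\|_*\le\|\theta'\|_*$. Let $\mathcal S=\{\theta,\theta'\}$, and break ties in favor of $(\theta',z')$.

Let $A$ be the event that every action in the stopped record equals $z'$. On $A$ we have $\sigma=\lceil1/\alpha\rceil$. OFU plays $z'$ whenever $\theta'\in\mathcal C_t$, so $\mathbb P_{\theta'}(A)\ge8/9$. By (4), $\mathbb P_\theta(A)\ge1/3$, and hence
$$R^{\rm OFU}(\theta)\ge\frac{g_\theta(z')}{3\alpha}.$$
Lemma 1 gives $1+R^*(\theta,\mathcal S)\le24\log T\,(1+W(1,1))$. Divide and take the supremum over pairs. ∎

### A.4 Proof of Lemma 3

In this proof, $\lesssim$ hides a factor polynomial in $\kappa$ for optimism, and polynomial in $\kappa/\rho$ for TS.

A pair with $\theta=0$ contributes nothing to $\Lambda^{\rm O}_T$ and is not balanced. So write $\theta=au$ and $\theta'=a'u'$ with $a,a'>0$ and $\|u\|_*=\|u'\|_*=1$. Put
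$$v=a'-a,\qquad s=\min\{a,a'\},\qquad \bar a=\max\{a,a'\},\qquad E=\bar aD.$$
In both indices, the numerator is at most $E\le D$, and it is also $\lesssim sD$.

If $D\le2\kappa\tau$, the ratio is at most $2\kappa$, because $\alpha\ge\tau$. We may therefore assume $D>2\kappa\tau$. Then (G1) gives $D\le2\kappa(g+g')$ on all of $\mathcal X$.

**Step 1: the weights.** We claim that the weights $(b,b')$ inside $W$ in (1) satisfy
$$b\ge b',\qquad b\gtrsim v^2+E^2+\tau,\qquad b'\gtrsim J(z).$$
We use the identities $\langle\Delta,z'\rangle=v+ag(z')$ and $\langle\Delta,z\rangle=v-a'g'(z)$.

*Optimism.* Here $b=b'=\alpha$ and $v\ge0$. Since $g(z')\ge D/(2\kappa)$ and $E\le aD+4v$, we get $\alpha\gtrsim v^2+E^2+\tau$. Consequently,
$$J(z)\le2v^2+2E^2+\tau\lesssim J(z').\tag{5}$$

*Thompson sampling.* The ratio is symmetric in the pair, so assume $b=\alpha\ge\alpha'=b'$. The number $v$ lies between $\langle\Delta,z\rangle$ and $\langle\Delta,z'\rangle$, and these differ by at least $\rho E$. Hence $\alpha\ge\max\{v^2,\rho^2E^2/4\}+\tau$. Also $b'=J(z)$ by definition.

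**Step 2: an arbitrary action.** Let $N(x)=bg(x)+b'g'(x)$. Then
$$W(b,b')\ge s\min_x\frac{N(x)}{J(x)},\qquad N\ge bg,\qquad N\ge b'(g+g')\gtrsim b'D.$$
Since $\Delta=vu+a'(u'-u)$, we have
$$\langle\Delta,x\rangle=\langle\Delta,z\rangle-vg(x)+a'\langle u'-u,x-z\rangle.$$
Using (G2), $g\le2$ and $\tau\le J(z)$, we obtain
$$J(x)\lesssim J(z)+v^2g+\bar a^2Dg+\bar a^2D^{2-2/p}g^{2/p}.$$
Multiply by $D/N$. By Step 1, each of the first three terms becomes $\lesssim1$. The ratio in (1) is also at most $E/b\lesssim1/E$. It is therefore
$$\lesssim\min\Big\{\frac1E,\ 1+\sup_xQ(x)\Big\},\qquad\text{where } Q=\frac{E^2D^{1-2/p}g^{2/p}}{N}.$$

**Step 3: bounding $Q$.**

*Case 1: $p\le2$.* Here $g^{2/p}\le2g$ and $D^{1-2/p}\le E^{1-2/p}$. The weighted AM–GM inequality gives
$$Q\lesssim\frac{E^{3-2/p}}{E^2+\tau}\le\tau^{1/2-1/p}.$$

*Case 2: $p>2$.* Put $r=1-2/p$. Since $N\gtrsim(bg)^{1-r}(b'D)^r$ and $b\gtrsim E^2$, we have $Q\lesssim(E^2/b')^r$. For optimism, $b'=b\gtrsim E^2$, so $Q\lesssim1$. For TS, $b'\ge\tau$, and
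$$\min\{1/E,\ (TE^2)^r\}\le T^{r/(1+2r)}=T^{\gamma(p)}.$$

**Step 4: the last assertion.** This is a form of the link between symmetry of Bregman divergences and the engulfing property (Forzani and Maldonado 2004). We prove it directly.

If $u'=-u$, then $g+g'\equiv2$ and the claim is immediate. Otherwise let $c=\min_x(g+g')=2-\|u+u'\|_*$, and let $(\bar u,\bar z)$ be a contact pair with $\bar u=(u+u')/(2-c)$. Then $g+g'=c+(2-c)g_{\bar u}$ on $\mathcal X$. Evaluating at $z'$ and $z$, and using the hypothesis,
$$D\le2c+2g_{\bar u}(z')+2g_{\bar u}(z)\le2c+2\kappa\big(g'(\bar z)+g(\bar z)+2\tau\big)\le4\kappa(c+\tau).\qquad∎$$

### A.5 Proof of Theorem 3

We first record a fact about corners.

**Lemma 4.** *If $z'$ is optimal for two distinct unit vectors $u,u'$, then there are unit vectors $u_k\to u_\infty\ne u'$ with $0<g_{u_k}(z')\to0$.*

*Proof.* Let $u(s)=u'+s(u-u')$ and $\phi(s)=\|u(s)\|_*$. Since $\langle u(s),z'\rangle=1$, we have $\phi\ge1$. Also $\phi(1)=1$ and $\phi(s)\to\infty$. Let $s_0\ge1$ be the largest $s$ with $\phi(s)=1$. Take $u_k=u(s_k)/\phi(s_k)$ with $s_k\downarrow s_0$. Then $g_{u_k}(z')=1-1/\phi(s_k)$. ∎

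**Step 1: sufficiency.** By (L1), $H\le\kappa g(z')+\tau$ with polylogarithmic $\kappa$. Taking $x=z$ in (2) shows that $g'(z)\le H$. The last assertion of Lemma 3 then gives (G1).

Next, $\langle u'-u,x-z\rangle=g(x)-g'(x)+g'(z)$ and $|g-g'|\le2\sqrt{Hg}+H$. Thus
$$\langle u'-u,x-z\rangle^2\le8Hg+8H^2\le32\kappa^2(Dg+D^2+\tau).$$
This is (G2) with $p=\infty$. Apply Lemma 3 and Theorem 1.

**Step 2: necessity.** By Theorem 2, $\Lambda_T^{\rm O}$ is polylogarithmic. Suppose first that $\eta=g(z')>0$. Take $\theta=u$, $\theta'=u'$ and $T=\max\{3,\lceil\eta^{-2}\rceil\}$, so that $\alpha\le2\eta^2$.

At an action attaining $H$, we have $\langle\Delta,x\rangle^2=(g-g')^2\ge H(g+g')$. Hence $W(1,1)\le1/H$. As $H\le2$, it follows that $1+W(1,1)\le3/H$, and so
$$H\le6\eta\,\Lambda_T^{\rm O}\le C\eta\log^C(e+1/\eta).$$

It remains to show that $g(z')=0$ forces $u=u'$. Otherwise, apply the last inequality to the sequence in Lemma 4. It gives $H\to0$. But $\delta^2=\max_x(g-g')^2\le8H$, and $\delta$ stays away from zero along that sequence, a contradiction. ∎

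### A.6 Proof of Corollary 1

By Theorems 1 and 2, it suffices to estimate the index. Steps 1, 3 and 4 cover both indices, for use in Corollary 2.

**Step 1: upper bounds on $\ell_p$ balls, $1<p<\infty$.** Constants here depend only on $p$. For real $a,b$, let
$$\psi(a)=\operatorname{sgn}(a)|a|^{p-1},\qquad B(b,a)=\frac{|b|^p-|a|^p}{p}-\psi(a)(b-a).$$
Then
$$B(b,a)\asymp(|a|+|b-a|)^{p-2}(b-a)^2\asymp(\psi(b)-\psi(a))(b-a).\tag{6}$$
Indeed, the three expressions are homogeneous of degree $p$ and positive for $a\ne b$. Their ratios extend continuously and positively to $a=b\ne0$, so compactness of the unit circle gives (6).

A contact pair has $u_i=\psi(z_i)$. Put $g_i=B(x_i,z_i)$ and $D_i=(u_i'-u_i)(z_i'-z_i)$. Then $\sum_iD_i=D$ and $\sum_ig_i\le g(x)$, with equality when $\|x\|=1$. By (6), $g(z')\asymp D\asymp g'(z)$, so the last assertion of Lemma 3 gives (G1).

If $z'_i\ne z_i$, set $\lambda=|x_i-z_i|/|z_i'-z_i|$. The ratio $(|z_i|+|x_i-z_i|)/(|z_i|+|z_i'-z_i|)$ lies between $1$ and $\lambda$. So (6) gives $g_i\gtrsim\min\{\lambda^2,\lambda^p\}D_i$, and therefore
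$$|(u_i'-u_i)(x_i-z_i)|=\lambda D_i\lesssim\sqrt{D_ig_i}+D_i^{1-1/p}g_i^{1/p}.$$
Summing with Hölder's inequality gives (G2). Lemma 3 now yields the upper bounds.

**Step 2: analytic norms.** For a contact pair $(u,z)$, let
$$F(x)=\tfrac12(\|x\|^2+1)-\langle u,x\rangle.$$
This function is convex and nonnegative, vanishes at $z$, and is at most $g$ on $\mathcal X$. We first show that some constant $K$ satisfies
$$F(z+\lambda y)\le K\lambda^2F(z+y)\qquad\text{for }|\lambda|\le1,\ \|y\|\le2.\tag{7}$$
The argument is the standard one for convex functions of finite type (Bruna et al. 1988).

For $\|h\|=1$, let $\varphi(s)=F(z+sh)$, with Taylor coefficients $c_j$ at $0$. Here $c_0=c_1=0$. The coefficients cannot all vanish, since $\varphi$ would then vanish on a half-line by analyticity, whereas it grows quadratically. By compactness in $(z,h)$, there are $k$ and $c>0$ such that $\sum_{j=2}^k|c_j|\ge c$ always.

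Put $P(s)=\sum_{j=2}^k|c_j||s|^j$, so that $P(s)\ge c|s|^k$ for $|s|\le1$. Convexity gives $\varphi(s)=\max_{0\le r\le1}\varphi(rs)$. All norms on polynomials of degree at most $k$ are equivalent, and the Taylor remainder is uniformly $O(|s|^{k+1})$. Hence $\varphi\asymp P$ on a fixed interval $[-s_0,s_0]$. This proves (7) for $\|y\|\le s_0$. For larger $y$, the value $F(z+y)$ is bounded below and $F(z+\lambda y)=O(\lambda^2)$, so (7) holds again.

For any $w\in\mathbb R^d$ we have $\langle u',w\rangle\le(\|w\|^2+1)/2$. Equivalently, $\langle u'-u,w-z\rangle\le F(w)+g'(z)$. Take $w=z\pm\lambda(x-z)$, apply (7), and optimize over $\lambda\in(0,1]$ to get
$$|\langle u'-u,x-z\rangle|\le2\sqrt{Kg(x)g'(z)}+2g'(z).$$
This gives (G2) with $p=\infty$. Setting $x=z'$ gives $g(z')\le(4K+2)g'(z)$ for all contact pairs, and hence (G1). Lemma 3 proves part (b).

**Step 3: lower bound for $1<p<2$.** Work in the first two coordinates, and let $s^p=\sqrt\tau$. Take
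$$\theta=z=e_1,\qquad z'=\big((1-s^p)^{1/p},\,s\big),\qquad \theta'=\big((1-s^p)^{1-1/p},\,s^{p-1}\big).$$
Both parameters have dual norm $1$. We have $s^p/p\le g_\theta(z')\le s^p$ and $g_{\theta'}(z)\le s^p$, so $\alpha,\alpha'\le2\tau$.

The action $e_2$ has both gaps at most $1$, and $J(e_2)\ge s^{2p-2}$. Both denominators in (1) are therefore at most $8\tau s^{2-2p}$. Both indices are at least $T^{1/p-1/2}/(8p)$.

**Step 4: polytopes.** Both indices are at most $\sqrt T/2$ on any action set. For optimism this follows from $\alpha\ge g_\theta(z')^2+\tau$, and for TS from $\alpha+\alpha'\ge S^2/2+2\tau$.

For the lower bound, let the unit vector $u$ expose an edge $[z,z']$. Choose $w$ with $\langle w,z\rangle=0$ and $\langle w,z'\rangle=1$. Put
$$\theta=\tfrac12(u-\sqrt\tau\,w),\qquad\theta'=\tfrac12(u+\tau w).$$
For large $T$, their optimal actions are $z$ and $z'$, with values $1/2$ and $(1+\tau)/2$. Then $g_\theta(z')=\sqrt\tau/2$, $g_{\theta'}(z)=\tau/2$, $\alpha'=\tau$ and $\alpha\le2\tau$. The action $z$ shows that $W(\alpha,\alpha')\le W(\alpha,\alpha)\le\tau$. Both indices are at least $\sqrt T/8$. ∎

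## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

Fix any policy $\pi$, and define the deterministic function $r(\theta)=1+4R^\pi(\theta)$. By (1) and Lemma 1, every balanced pair satisfies
$$g_\theta(z')+g_{\theta'}(z)\le\Lambda^{\rm TS}_T\big(\alpha\,r(\theta)+\alpha'\,r(\theta')\big).\tag{8}$$

Now run Thompson sampling. Given the history before round $t$, the parameters $\theta^*$ and $\tilde\theta_t$ are independent and identically distributed, and $\mathcal C_t$ is fixed. Let $\chi_t$ be the indicator that both lie in $\mathcal C_t$. By Lemma 2, $\mathbb P(\chi_t=0)\le2T^{-2}$.

Apply (8) to $(\theta^*,\tilde\theta_t)$, with actions $z(\theta^*)$ and $z(\tilde\theta_t)$ and corresponding weights $\alpha_t,\alpha_t'$. Multiply by $\chi_t$ and take expectations. Exchanging the two parameters preserves $\chi_t$ and exchanges the two terms on each side of (8). Hence
$$\mathbb E[\chi_t\,g_{\theta^*}(x_t)]\le\Lambda_T^{\rm TS}\,\mathbb E[\chi_t\,\alpha_t\,r(\theta^*)].$$

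Here $\alpha_t=\langle\tilde\theta_t-\theta^*,x_t\rangle^2+\tau$, so $\chi_t\alpha_t\le w_t$. Since $\sum_tw_t\le L$ on every sample path,
$$BR^{\rm TS}(\mu)\le L\Lambda_T^{\rm TS}\,\mathbb E\,r(\theta^*)+\frac4T\le L\Lambda_T^{\rm TS}\big(1+4BR^\pi(\mu)\big)+2.$$
Take the infimum over $\pi$. ∎

### B.2 Proof of Theorem 5

Fix distinct $\theta,\theta'$ with selected optimal actions $z,z'$. By symmetry assume $\alpha\ge\alpha'$. Put $Z=\alpha+\alpha'$, and give $\theta'$ prior mass $q_0=\alpha'/Z\le1/2$. Let $q_t$ be its posterior mass after $t$ rounds. Then
$$BR^{\rm TS}=S\sum_{t=0}^{T-1}\mathbb E[q_t(1-q_t)]\ge\frac S2\sum_{t=0}^{T-1}\mathbb E_\theta[q_t(1-q_t)].$$

Under $\theta$, the log-likelihood ratio of $\theta'$ to $\theta$ is $\ell_t=M_t-A_t/2$, where
$$M_t=\sum_{s\le t}\langle\Delta,x_s\rangle\varepsilon_s,\qquad A_t=\sum_{s\le t}\langle\Delta,x_s\rangle^2.$$
Let $\zeta$ be the first $t$ with $|\ell_t|>1$. For $t<\zeta$ we have $q_t\le e\alpha'/\alpha$. The conditional mean of $A_{t+1}-A_t$ is then at most $\alpha'+q_t\alpha\le4\alpha'$.

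Let $n=\lceil1/(36\alpha')\rceil\le T$ and $\nu=\min\{n-1,\zeta\}$. Then $\mathbb E_\theta M_\nu^2=\mathbb E_\theta A_\nu\le1/9$, so
$$\mathbb P_\theta(\zeta<n)\le\mathbb E_\theta|\ell_\nu|\le\tfrac13+\tfrac1{18}<\tfrac12.$$

Bayes' formula gives $q_t(1-q_t)\ge e^{-|\ell_t|}q_0(1-q_0)$, which is at least $q_0/(2e)$ for $t<\zeta$. It follows that
$$BR^{\rm TS}\ge\frac S2\cdot\frac n2\cdot\frac{q_0}{2e}\ge\frac{S}{288eZ}.$$
By Lemma 1, $1+BR^*\le24\log T\,(Z+W(\alpha,\alpha'))/Z$. Divide, and note that $288e\cdot24<20000$. ∎

### B.3 Proof of Theorem 6

**Step 1: sufficiency.** By (L1), $\delta\le\kappa\|z-z'\|+\tau$ and $\|z-z'\|\le\kappa\delta+\tau$ with polylogarithmic $\kappa$. In the bi-Lipschitz case, $\kappa$ is the given constant.

Fix a contact pair $(u,z)$ and $x\in\mathcal X$, and put $\ell=\|x-z\|$. Choose $w$ with $\|w\|_*=1$ and $\langle w,x-z\rangle=\ell$. Let $\eta=\ell/(4\kappa)\le1/2$, and let $\hat z$ be optimal for $u+\eta w$. The normalization of $u+\eta w$ is within $2\eta$ of $u$. Hence
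$$\eta\ell-g(x)\le\langle u+\eta w,\hat z-z\rangle\le\eta\|\hat z-z\|\le\eta(2\kappa\eta+\tau).$$
This gives $\|x-z\|^2\le8\kappa(g(x)+\tau)$.

Up to factors polynomial in $\kappa$, we conclude that
$$D\le\delta\|z-z'\|\lesssim\|z-z'\|^2+\tau\lesssim g(x)+g'(x)+\tau.$$
Similarly $\delta^2\lesssim\|z-z'\|^2+\tau\lesssim D+\tau$, so
$$\langle u'-u,x-z\rangle^2\le\delta^2\|x-z\|^2\lesssim Dg(x)+\tau.$$
These are (G1) and (G2) with $p=2$. Lemma 3 and Theorems 1 and 4 give the upper bounds for both algorithms.

For the converse, suppose that Thompson sampling is instance-optimal. By Theorem 5, $\Lambda_T^{\rm TS}$ is polylogarithmic.

**Step 2: the boundary cannot be too flat.** We show that
$$\|x-z\|^2\preceq g(x).\tag{9}$$
Suppose $\ell=\|x-z\|\in(0,1/16]$, and put $\eta=\max\{\sqrt{g(x)}/\ell,\ \sqrt\ell\}$. If $\eta>1/4$, then $g(x)>\ell^2/16$ and there is nothing to prove. So assume $\eta\le1/4$, and note that $g(x)\le\eta^2\ell^2$.

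Choose $w_0$ with $\|w_0\|_*=1$ and $\langle w_0,x-z\rangle=\ell$. Set $w=w_0-\langle w_0,z\rangle u$. Then
$$\|w\|_*\le2,\qquad\langle w,z\rangle=0,\qquad\langle w,x\rangle\ge\ell-g(x)\ge\ell/2.$$

Consider $\theta=u/2$ and $\theta'=(u+\eta w)/2$. Their dual norms lie in $[1/2,3/4]$, so the pair is balanced. We have $S=\eta\langle w,z'\rangle/2\le\eta$ and $S\ge\langle\theta',x-z\rangle\ge\eta\ell/8$.

Take $T=\lceil\ell^{-5}\rceil$. Since $\ell\le\eta^2$, we get $\tau\le\eta^4\ell^3\le S^2$. Therefore $\alpha'=\tau\le S^2$ and $\alpha=S^2+\tau\le2S^2$. The action $x$ has $J(x)\ge\eta^2\ell^2/16$, so
$$W(\alpha,\alpha')\le\frac{16\,(S^2\eta^2\ell^2+2\tau)}{\eta^2\ell^2}\le16S^2+32\eta^2\ell\le272\,\eta S.$$

It follows that $\Lambda_T^{\rm TS}\ge1/(275\eta)$, and hence $\eta\ge c\log^{-C}(1/\ell)$. For $\ell$ at most some constant $\ell_0$, this lower bound exceeds $\sqrt\ell$. It must then be a lower bound on $\sqrt{g(x)}/\ell$, which proves (9) for $\ell\le\ell_0$.

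If $\ell>\ell_0$, let $x_0$ be the point of $[z,x]$ at distance $\ell_0$ from $z$. Then $g(x)\ge g(x_0)$, which is bounded below by a positive constant. This completes the proof of (9).

In particular, $\|z'-z\|^2\preceq g(z')\le D\le\delta\|z'-z\|$. Rule (L2) gives $\|z-z'\|\preceq\delta$.

**Step 3: the boundary cannot be too sharp.** Suppose $D>0$. Take $\theta=u$, $\theta'=u'$ and $T=\max\{3,\lceil D^{-2}\rceil\}$, so that $\alpha,\alpha'\le2D^2$. An action with $\langle\Delta,x\rangle=\delta$ gives $W(\alpha,\alpha')\le8D^2/\delta^2$. Since $\delta\le2$, we obtain
$$\delta^2\le24D\,\Lambda_T^{\rm TS}\le CD\log^C(e+1/D).$$

Now suppose $D=0$ and $u\ne u'$. Take the sequence $u_k$ from Lemma 4, with optimal actions $z_k$. By (9), $z_k\to z'$. The values of $D$ for the pairs $(u_k,z_k)$ and $(u',z')$ are thus positive and tend to zero, while $\delta$ stays away from zero. This contradicts the last display.

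Hence $\delta^2\preceq D\le\delta\|z-z'\|$, and (L2) gives $\delta\preceq\|z-z'\|$. ∎

### B.4 Proof of Corollary 2

By Theorems 4 and 5 and Appendix A.6, only the lower bound on $\Lambda_T^{\rm TS}$ for $2<p<\infty$ remains. Let $q=p/(p-1)$ and $\eta=T^{-\gamma(p)}$, so that $\tau\le\eta^2$. Define $\epsilon$ and $s$ by $\epsilon^q=\eta$ and $s^p=\tau/\eta\le\eta$. Take
$$\theta=\tfrac12e_1,\qquad\theta'=\tfrac12(e_1+\epsilon e_2),\qquad x=(1-s^p)^{1/p}e_1+se_2.$$

The pair is balanced, $z=e_1$, and the second coordinate of $z'$ is $\epsilon^{q-1}(1+\epsilon^q)^{-1/p}$. Thus $S\asymp\eta$, $\alpha\asymp\eta^2$ and $\alpha'=\tau$.

We have $g_\theta(x)\le s^p$. Since $\langle\Delta,x-z\rangle\ge0$, we also have $g_{\theta'}(x)\le g_{\theta'}(z)+g_\theta(x)\lesssim\eta$. As $J(x)\ge\epsilon^2s^2/4$,
$$W(\alpha,\alpha')\lesssim\frac{\tau\eta}{\epsilon^2s^2}=\eta\,(T\eta^2)^{-(1-2/p)}=\eta^2.$$
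The last equality is the definition of $\gamma(p)$. Hence $\Lambda_T^{\rm TS}\gtrsim1/\eta=T^{\gamma(p)}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 1

Since $W(1,1)$ is symmetric in the pair, assume $a\le a'$. If $a=0$ or $\delta=0$, then $W(1,1)=0$. Otherwise put $v=a'-a$ and $M=v^2+a^2\delta^4+\tau$. The action $u'$ gives $W(1,1)\le2a\delta^2/M$.

For any $x$ in the ball,
$$G:=g(x)+g'(x)\ge\tfrac12\big(\|x-u\|_2^2+\|x-u'\|_2^2\big)\ge\delta^2/4.$$
Moreover,
$$\langle\Delta,x\rangle=v\langle u',x\rangle+a\langle u'-u,x-u\rangle-a\delta^2/2,$$
so $J(x)\le3M+6a^2\delta^2G$. Therefore $\delta^2J(x)/G\le18M$, and $W(1,1)\ge a\delta^2/(18M)$.

By Lemma 1, the minimax regret of the pair lies between $W(1,1)/8$ and $24\log T\cdot W(1,1)+4$. Take the supremum over $\theta'$. ∎

### C.2 Proof of Proposition 2

If $\|\theta-\theta'\|_*\le\epsilon$, Pinsker's inequality shows that the regrets of any policy at $\theta$ and $\theta'$ differ by at most $2T\epsilon+T^{3/2}\epsilon$. Choose a finite net $\mathcal N$ of the shell that is fine enough to make this difference at most $1$.

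Put $P=\mathrm{CR}_T^{\rm TS}$. For each prior $\mu$ on $\mathcal N$, define the vector
$$f_\mu(\theta)=\frac{R^{{\rm TS}(\mu)}(\theta)}{1+R^\pi(\theta)},\qquad\theta\in\mathcal N.$$
Given a probability vector $\nu$ on $\mathcal N$, choose $\mu$ proportional to $\nu/(1+R^\pi)$. Then
$$\sum_\theta\nu(\theta)f_\mu(\theta)=\frac{BR^{\rm TS}(\mu)}{1+BR^\pi(\mu)}\le P.$$

By the separating hyperplane theorem, some finite convex combination of the vectors $f_\mu$ has all entries at most $P+1$. Let $\bar\pi$ be the corresponding mixture. Passing from the net to the whole shell gives
$$R^{\bar\pi}(\theta)\le1+(P+1)\big(2+R^\pi(\theta)\big)\le(2P+3)\big(1+R^\pi(\theta)\big).\qquad∎$$
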